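\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathfrak{A}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\FO}[1]{\mathrm{FO}(#1)}
\newcommand{\dep}{{=\mkern-1.2mu}}
\newcommand{\const}{\dep(\cdot)}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ptime}{\mathrm{PTIME}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\totP}{\mathrm{TotP}}
\newcommand{\fP}{\mathrm{FP}}
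\newcommand{\cP}{\#\mathrm{P}}
\newcommand{\Team}{\mathsf{Team}}
\newcommand{\cTeam}[1]{\#{#1}^{\mathrm{team}}}
\newcommand{\pb}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Tree}{\pb{Tree}}
\newcommand{\cTree}{\#\pb{Tree}}
\newcommand{\inter}{\mathsf{int}}

\title{Conditional limits of tractable team logics\\ for counting and enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inclusion logic captures polynomial time on ordered structures, and its satisfying teams can be counted in $\totP$ and enumerated with polynomial delay. We show that, under standard assumptions, the capturing result extends to neither task. Assuming the randomized exponential time hypothesis, no team counting problem of inclusion logic is $\totP$-hard under parsimonious reductions, and neither is model counting for disjunctions of Horn, dual-Horn, $2$-CNF and affine formulas. Assuming that the polynomial hierarchy does not collapse, no extension of first-order logic by generalized atoms captures polynomial delay enumeration up to parsimonious reductions. We also prove unconditionally that, on ordered structures, every team counting function of inclusion logic is one of dependence logic.
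\end{abstract}

\section{Introduction}

A language with efficient reasoning procedures is most useful when it can express every problem that such procedures solve. Team semantics offers a good example for decision problems. In this framework formulas are evaluated on sets of assignments, called teams, and first-order logic is extended by atoms that express data dependencies. Dependence and independence logic \cite{Vaananen07,GradelV13} capture $\np$. Inclusion logic \cite{Galliani12} captures $\Ptime$ on ordered structures \cite{GallianiH13}.

A formula also defines a counting problem and an enumeration problem, whose solutions are its satisfying teams. Haak, Kontinen, M\"uller, Vollmer and Yang \cite{Haak19} proved that team counting in independence logic captures $\#\cdot\np$. They placed team counting in inclusion logic inside $\totP$, the closure under parsimonious reductions of the self-reducible $\cP$ problems with an easy decision version \cite{PagourtzisZ06}. Durand, Kontinen and V\"a\"an\"anen \cite{DKV22} treat decision, counting and enumeration together, by compiling team formulas into tractable classes of $\pb{SAT}$. Inclusion logic with anonymity and constancy atoms, for instance, compiles into disjunctions of dual-Horn formulas, which gives enumeration with polynomial delay and polynomial space.

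The aim of \cite{DKV22} is a compilation that respects the complexity of the problem being compiled. For decision problems, inclusion logic and its dual-Horn target are as expressive as a tractable language can be. We ask whether this remains true for the other two tasks. Does inclusion logic capture $\totP$? Does any choice of atoms capture polynomial delay?

\paragraph{Contributions of the paper.}
We answer both questions negatively under standard assumptions. Call a team logic \emph{tractable} if each of its formulas has polynomial time model checking and it allows disjunction with first-order literals.

For counting, we assume the randomized exponential time hypothesis (rETH). We prove that no union closed or downward closed formula of a tractable logic has a team counting problem that is $\totP$-hard under parsimonious reductions. The same holds for inclusion logic with anonymity and constancy atoms (Theorem~\ref{thm:teams}). In particular, rETH implies
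\[
\cTeam{\FO{\subseteq}}\subsetneq\totP .
\]
The obstruction applies to all of Schaefer's tractable classes, even with existential quantifiers and an outer disjunction. Under rETH it therefore shows that $\#\pb{MonotoneSAT}$ is not $\totP$-complete under parsimonious or product reductions, which addresses a question left open by Bakali, Chalki and Pagourtzis \cite{BakaliCP20}. It also separates from $\totP$ the two logically defined classes of that paper and the Horn class of Arenas, Mu\~noz and Riveros \cite{ArenasMR20} (Corollary~\ref{cor:sat}). On the way we obtain, with no assumption, that every team counting function of inclusion logic is one of dependence logic (Corollary~\ref{cor:incdep}).

For enumeration, we assume $\conp\not\subseteq\np/\poly$ and need no closure property. We prove that listing the nodes of a tree given by a circuit, which depth-first search does with polynomial delay, has no parsimonious reduction to team enumeration in any tractable logic (Theorem~\ref{thm:enum}). Hence no extension of first-order logic by generalized atoms captures polynomial delay. Reductions between enumeration problems come with a map that decodes solutions, and this proof uses it. The counting results assume no such map.

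The known ways of separating counting classes do not apply here. Inclusion logic counts the models of monotone $2$-CNF formulas \cite{Haak19}. That problem is $\cP$-complete under Turing reductions, and it is as hard to approximate as the $\totP$-complete problems of \cite{Antonopoulos22} (see \cite{BakaliCP20}). We use instead the way in which a large set of solutions can be hidden. A tree can hide a huge subtree below a single node. A simplicial complex with very many faces has a large face, and much of that face survives the random deletion of most vertices. If complexes could reproduce the sizes of trees, this difference would let us shorten the search for a satisfying assignment by a constant factor in the exponent.

Iterating such a saving is the exponential amplification technique of Paturi and Pudl\'ak \cite{PaturiP10}. The enumeration proof is close in spirit to Drucker's nondeterministic direct product reductions \cite{Drucker13} and to their use against witness compression by Drucker, Nederlof and Santhanam \cite{DruckerNS16}. We give a direct argument, because our short witnesses exist only for instances with a small search tree.

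\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the logics, classes and reductions. Section~\ref{sec:simplicial} proves the main theorem on counting faces of complexes. Section~\ref{sec:deriving} applies it to team logics and to fragments of $\pb{SAT}$. Section~\ref{sec:enum} treats enumeration.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and take logarithms in base $2$. For every real $h\ge0$, the set $[m]$ has at most $(m+1)^h$ subsets of size at most $h$.

\subsection{Team-based logics}

Structures are finite and have a built-in linear order. A \emph{team} $X$ of a structure $\mA$ is a set of assignments from a common finite set of variables to the universe $A$. We put $X(\tu x)=\{s(\tu x):s\in X\}$. Formulas are in negation normal form and are read in the lax semantics.

\begin{definition}
The relation $\mA\models_X\varphi$ is given by the following rules.
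\begin{description}
\item[lit:] A first-order literal holds in $X$ if it holds under every $s\in X$.
\item[$\wedge$:] $\psi\wedge\theta$ holds in $X$ if both conjuncts do.
\item[$\vee$:] $\psi\vee\theta$ holds in $X$ if $X=Y\cup Z$, where $\psi$ holds in $Y$ and $\theta$ holds in $Z$.
\item[$\exists$:] $\exists x\psi$ holds in $X$ if $\psi$ holds in $\{s(a/x):s\in X,\ a\in A_s\}$ for some nonempty sets $A_s\subseteq A$.
\item[$\forall$:] $\forall x\psi$ holds in $X$ if $\psi$ holds in $\{s(a/x):s\in X,\ a\in A\}$.
\item[atoms:] A \emph{generalized atom} is an isomorphism closed class $D$ of structures with one relation. The formula $D(\tu x)$ holds in $X$ if $(A,X(\tu x))\in D$.
\end{description}
For a set $\calS$ of generalized atoms, $\FO{\calS}$ is first-order logic extended by the atoms in $\calS$.
\end{definition}

The inclusion atom $\tu x\subseteq\tu y$ says that $X(\tu x)\subseteq X(\tu y)$. The dependence atom $\dep(\tu x,y)$ says that $\tu x$ determines $y$, and the constancy atom $\dep(y)$ is the case of empty $\tu x$. The anonymity atom $\tu x\,\Upsilon\,\tu y$ says that each value of $\tu x$ in the team occurs with at least two values of $\tu y$. The independence atom $\tu x\,\bot_{\tu z}\,\tu y$ says that, for each value of $\tu z$, the values of $\tu x\tu y$ that occur with it form a Cartesian product. We write $\FO{\subseteq}$, $\FO{\dep(\cdot,\cdot)}$ and $\FO{\bot_{\mathrm c}}$ for inclusion, dependence and independence logic.

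Each formula $\varphi(\tu x)$ comes with a tuple $\tu x$ that contains its free variables. Let $\Team_\varphi(\mA)$ be the family of teams with domain $\tu x$ that satisfy $\varphi$. The formula is \emph{union closed}, or \emph{downward closed}, if this family is always closed under binary unions, or under subsets. It has the \emph{empty team property} if the family always contains $\emptyset$. Formulas of inclusion logic are union closed and have the empty team property \cite{Galliani12}.

\begin{definition}
A logic $\calL\subseteq\FO{\calS}$ is \emph{tractable} if, for every $\varphi(\tu x)\in\calL$,
\begin{itemize}
\item whether $\mA\models_X\varphi$ is decidable in time polynomial in $\mA$ and $X$, and
\item $\varphi\vee\neg R(\tu x)\in\calL$ for a fresh relation symbol $R$.
\end{itemize}
\end{definition}

Inclusion logic is tractable \cite{GallianiH13}. So are $\FO{\subseteq,\Upsilon,\const}$ and the fragment $\calL_{w,2}$ of dependence and exclusion logic of disjunction width at most two \cite{DKV22}.

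\subsection{Counting and enumeration problems}

Let $\#\varphi(\mA)$ be the number of nonempty teams in $\Team_\varphi(\mA)$, and let $\cTeam{\calL}=\{\#\varphi:\varphi\in\calL\}$, as in \cite{Haak19}. A function $f$ is in $\totP$ if some nondeterministic polynomial time machine has exactly $f(I)+1$ computation paths on each input $I$. For such $f$, a partial traversal of the computation tree decides whether $f(I)>q$ in time polynomial in $|I|$ and $q$.

A \emph{product reduction} from $f$ to $g$ consists of polynomial time functions $h_1$ and $h_2$, the latter with values in $\mathbb N$, such that $f(I)=g(h_1(I))\cdot h_2(I)$. It is \emph{parsimonious} if $h_2=1$.

An \emph{enumeration problem} $E$ assigns to each input $I$ a set $E(I)$ of strings of polynomial length. It has \emph{polynomial delay} if an algorithm lists $E(I)$ without repetition, spending time polynomial in $|I|$ before each output and before halting. A \emph{reduction} from $E$ to $E'$ consists of polynomial time maps $h$ and $d$ such that $d(I,\cdot)$ maps $E'(h(I))$ onto $E(I)$, and each element of $E(I)$ has at most polynomially many preimages. It is \emph{parsimonious} if $d(I,\cdot)$ is a bijection.

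\begin{definition}
A \emph{set system} $F$ assigns to each input $I$ a family $F(I)$ of subsets of $[m]$, where $m=m(I)$ is computable in unary in polynomial time.
\begin{itemize}
\item $F$ is \emph{extendable} if, given $I$ and $U\subseteq V\subseteq[m]$, one can decide in polynomial time whether some $X\in F(I)$ satisfies $U\subseteq X\subseteq V$.
\item $F$ is a \emph{$\Ptime$ complex} if each $F(I)$ contains $\emptyset$ and is closed under subsets, and membership in $F(I)$ is decidable in polynomial time. The members are then called \emph{faces}.
\end{itemize}
\end{definition}

By numbering the assignments lexicographically, we regard $\Team_\varphi$ as a set system. The following upper bounds come from standard backtracking, as in \cite{CreignouH97,Haak19,DKV22}.

\begin{proposition}\label{prop:upper}
\begin{enumerate}
\item If $\varphi$ belongs to a tractable logic, then $\Team_\varphi$ is extendable, it can be enumerated with polynomial delay and space, and $\#\varphi\in\totP$.
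\item If $\Team_\varphi$ has polynomial delay for every $\varphi\in\FO{\calS}$, then $\FO{\calS}$ is tractable.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Given teams $U\subseteq V$, interpret $R$ as $U(\tu x)$. Then $V$ satisfies $\varphi\vee\neg R(\tu x)$ if and only if some $X$ with $U\subseteq X\subseteq V$ satisfies $\varphi$. To enumerate, decide the membership of $1,\dots,m$ in turn and enter only the branches that extend to a solution. The system $\Team_\varphi(\mA)\cup\{\emptyset\}$ is extendable too. Run the same procedure on it nondeterministically, branching when both choices extend. This gives $\#\varphi(\mA)+1$ paths.

2. We have $\mA\models_X\varphi$ if and only if the sentence $\forall\tu x(\neg R(\tu x)\vee(R(\tu x)\wedge\varphi))$ is satisfied by the team $\{\emptyset\}$ when $R$ is interpreted as $X(\tu x)$. There are only two teams with empty domain, so enumeration decides this in polynomial time.
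\end{proof}

We use two assumptions. The first, \emph{rETH}, says that no bounded-error randomized algorithm decides $3$-$\pb{SAT}$ on $k$ variables in time $2^{o(k)}$ (cf.\ \cite{ImpagliazzoP01}). The second is $\conp\not\subseteq\np/\poly$. It holds unless the polynomial hierarchy collapses to its third level \cite{Yap83}.

\subsection{Trees given by circuits}

\begin{definition}
A \emph{circuit tree} $C$ consists of a \emph{height} $n\ge1$, written in unary, and a Boolean circuit that reads words of length at most $n$. The tree $T(C)$ is the set of such words all of whose nonempty prefixes are accepted. A word of $T(C)$ is \emph{full} if it has length $n$. We write $\Tree$ for the enumeration problem $C\mapsto T(C)$, and $\cTree(C)=|T(C)|$.
\end{definition}

The length $|C|$ of the encoding exceeds $n$, so $1\le|T(C)|\le2^{|C|}$. Strings that encode no circuit tree stand for the one-node tree. Depth-first search enumerates $T(C)$ with polynomial delay and space.

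We also have $\cTree\in\totP$. At a node $w$, a machine branches on a bit $b$, moves to $wb$ if $wb\in T(C)$, and halts otherwise. It has $|T(C)|$ branching points and hence $|T(C)|+1$ paths. This is the problem \pb{Size-of-Subtree}, which is $\totP$-complete under parsimonious reductions \cite{Antonopoulos22}.

Both main proofs use the same padding. For $s\ge|C|$, let $C^{[s]}$ be a circuit tree of height $n+s^4$ with
\[
T(C^{[s]})=T(C)\cup\{wv: w\text{ is a full word of }T(C),\ |v|\le s^4\}.
\]
It can be built in time polynomial in $s$. If $C$ has no full word, then $T(C^{[s]})=T(C)$. Otherwise $|T(C^{[s]})|\ge2^{s^4}$.

\section{From face counting to fast satisfiability algorithms}\label{sec:simplicial}

The counting problems that we consider all behave roughly like the number of faces of a complex.

\begin{definition}\label{def:simplicial}
A function $f\colon\{0,1\}^*\to\mathbb N$ is \emph{simplicial} if there are a $\Ptime$ complex $\Delta$ and a constant $c$ such that, for every input $I$ and $N=|I|+2$,
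\[
|\Delta(I)|\le N^c\,(f(I)+1)
\qquad\text{and}\qquad
f(I)\le\bigl(N\,|\Delta(I)|\bigr)^c .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that some simplicial function is $\totP$-hard under parsimonious or product reductions. Then there is $\mu<1$ such that satisfiability of circuits of size $\ell$ with $k$ inputs is decided by a bounded-error randomized algorithm in time
\[
2^{O(k^{\mu}(\log\ell)^{1-\mu})}\cdot\ell^{O(1)} .
\]
In particular, rETH fails.
\end{theorem}

The two bounds in Definition~\ref{def:simplicial} have different strengths. The complex may undercount by a constant factor in the exponent, since we only need a huge value of $f$ to produce a large face. It may overcount only by a polynomial factor. The next example shows why an upper bound of this kind is needed.

\begin{example}
Given a circuit $G$ with $k$ inputs, take the $2k$ literals as vertices. Let the faces be the consistent sets of fewer than $k$ literals, together with the satisfying assignments. This $\Ptime$ complex has $3^k-2^k+\#G$ faces, where $\#G$ is the number of satisfying assignments. The natural search tree has $2^k-1+\#G$ nodes. Thus the complex records the same information as the tree, but for unsatisfiable $G$ it is larger by a constant factor in the exponent. The proof below removes a constant fraction of the exponent from a complex. It yields an algorithm only if the passage from trees to complexes has cost less than that.
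\end{example}

We first record the closure properties of simplicial functions. Part 1 also shows that some assumption is needed to conclude that $\cTree$ is not simplicial, since this conclusion implies $\fP\ne\cP$.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item Every function in $\fP$ is simplicial.
\item Let $g_1,\dots,g_q$ be simplicial. Suppose that from $I$ one can compute in polynomial time a list $(i_1,I_1),\dots,(i_r,I_r)$ such that the numbers $v_j=g_{i_j}(I_j)$ satisfy
\[
v_j\le f(I)+1\quad(j\in[r])
\qquad\text{and}\qquad
f(I)\le(N+v_1+\dots+v_r)^e,
\]
where $N=|I|+2$ and $e$ is a constant. Then $f$ is simplicial.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, take all subsets of a set of size $\lfloor\log(f(I)+1)\rfloor$.

For 2, place the complexes associated with $I_1,\dots,I_r$ on disjoint vertex sets, and let $\Delta(I)$ consist of $\emptyset$ and all their faces. The $j$th complex has at most $N^{O(1)}(v_j+1)$ faces, and $r\le N^{O(1)}$. So $|\Delta(I)|\le N^{O(1)}(f(I)+1)$. The $j$th complex is contained in $\Delta(I)$, so $v_j\le(N|\Delta(I)|)^{O(1)}$. A bound of the same form follows for $f(I)$.
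\end{proof}

In particular, a function that differs by at most one from a simplicial function is simplicial. We may therefore add or discard the empty team when counting.

\subsection{The proof of Theorem~\ref{thm:main}}

By hypothesis $\cTree(C)=g(h_1(C))\cdot h_2(C)$ for some simplicial $g$. Since $\cTree(C)\ge1$, both factors are at most $\cTree(C)$, which in turn is at most the square of their sum. By Lemma~\ref{lem:closure}, $\cTree$ is simplicial. Fix a complex $\Delta$ and a constant $c$ that witness this.

For a real $\kappa\ge0$, call a circuit tree $C$ \emph{$\kappa$-small} if it has no full word and $|T(C)|\le2^\kappa$. The main step reduces $\kappa$ by a constant factor.

\begin{lemma}\label{lem:compress}
There are a real $0<\rho<1$, integers $b\ge2$ and $s_*\ge8$, and a randomized algorithm with the following behaviour. Given a circuit tree $C$ and a power of two $s\ge\max(|C|,s_*)$, it runs in time polynomial in $s$ and outputs a circuit tree $C'$ with $|C'|\le s^b$. Moreover:
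\begin{enumerate}
\item if $C$ has a full word, then so does $C'$ with probability at least $1-1/s$;
\item for every $\kappa$, if $C$ is $\kappa$-small, then $C'$ is $(\rho\kappa+b\log s)$-small with probability at least $1-1/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\Delta(C^{[s]})$, with vertex set $[m]$, and let $\tau=|T(C^{[s]})|\ge1$. The length of $C^{[s]}$ is polynomial in $s$. Hence there is an integer $a\ge1$, independent of $C$ and $s$, with
\begin{equation}\label{eq:bounds}
m+1\le s^a,\qquad |\Gamma|\le s^a\tau,\qquad \tau\le s^a|\Gamma|^c .
\end{equation}

\medskip\noindent\textbf{The construction.}
Choose $P\subseteq[m]$ by including each vertex independently with probability $1/s$. Let $\Gamma_P$ be the set of faces of $\Gamma$ contained in $P$. The tree $C'$ has height $m+1$ and contains the following words.
\begin{itemize}
\item A word $w$ of length at most $m$ belongs to $T(C')$ if $\{i:w_i=1\}\in\Gamma_P$.
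\item A word of length $m+1$ belongs to $T(C')$ if its prefix of length $m$ does and that prefix has at least $s^2/2$ ones.
\end{itemize}
This set is closed under prefixes because $\Gamma_P$ is closed under subsets. Membership in $\Gamma$ is decidable in polynomial time, so a circuit for $C'$ can be built in time polynomial in $s$. Choose $b\ge2a+2$ so that $|C'|\le s^b$, and put $\rho=a/(a+1)$. Note that $C'$ has a full word exactly when $\Gamma_P$ has a face of size at least $s^2/2$.

\medskip\noindent\textbf{Trees with a full word.}
Here $\tau\ge2^{s^4}$. If every face of $\Gamma$ had fewer than $s^3$ elements, then $|\Gamma|\le s^{as^3}$, and \eqref{eq:bounds} would give $2^{s^4}\le s^{a+acs^3}$. This is false once $s_*$ is large enough. So $\Gamma$ has a face $J$ with exactly $s^3$ elements.

The set $J\cap P$ belongs to $\Gamma_P$. Its size has mean $s^2$ and variance at most $s^2$. By Chebyshev's inequality, the size is below $s^2/2$ with probability at most $4/s^2\le1/s$. This proves 1.

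\medskip\noindent\textbf{Small trees.}
Suppose that $C$ is $\kappa$-small. Then $\tau=|T(C)|\le\min(2^\kappa,2^s)$. A face $J$ has $2^{|J|}$ subsets, and all of them are faces. Thus $|J|\le\log|\Gamma|\le s+a\log s$, which is less than $s^2/2$ for large $s_*$. So $C'$ has no full word.

Put $h=\kappa/((a+1)\log s)$. Separating the faces of size at most $h$ from the others gives
\[
\mathbb E\,|\Gamma_P|=\sum_{J\in\Gamma}s^{-|J|}
\le(m+1)^h+|\Gamma|\,s^{-h}
\le s^{ah}+s^a2^\kappa s^{-h}
=(1+s^a)\,2^{\rho\kappa}.
\]
By Markov's inequality, $|\Gamma_P|\le s(1+s^a)2^{\rho\kappa}$ with probability at least $1-1/s$. A word of $T(C')$ is determined by its face and its length, which lies between $0$ and $m$. On this event, therefore,
\[
|T(C')|\le(m+1)\,|\Gamma_P|\le s^{2a+2}\,2^{\rho\kappa}\le2^{\rho\kappa+b\log s}.
\]
This proves 2.
\end{proof}

We now iterate the lemma, in the manner of \cite{PaturiP10}. Let $G$ be a circuit of size $\ell$ with $k$ inputs. Let $C_0$ have height $k+1$. Its tree contains all words of length at most $k$, and those words of length $k+1$ whose first $k$ bits satisfy $G$. If $G$ is satisfiable, then $C_0$ has a full word. Otherwise $C_0$ is $\kappa_0$-small for $\kappa_0=k+1$.

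Let $s$ be the least power of two with $s\ge\max(|C_0|,s_*)$, and put $s_j=s^{b^j}$. Obtain $C_{j+1}$ by applying Lemma~\ref{lem:compress} to $C_j$ and $s_j$. This is legitimate, since $|C_j|\le s_j$ by induction. The probability that any application fails is at most $\sum_j1/s_j\le2/s\le1/4$. Suppose that none fails. If $G$ is satisfiable, then every $C_j$ has a full word. Otherwise $C_j$ is $\kappa_j$-small, where $\kappa_{j+1}=\rho\kappa_j+b^{j+1}\log s$. Since $b\ge2$,
\[
\kappa_j\le\rho^j\kappa_0+2b^j\log s .
\]

Stop at the least $j$ with $\rho^j\kappa_0\le b^j\log s$. Then $2^{\kappa_j}\le s_j^3$. Search $T(C_j)$ depth first. Answer ``satisfiable'' on meeting a full word or more than $s_j^3$ nodes, and ``unsatisfiable'' if the search ends before either happens. The answer is correct whenever no application of the lemma failed.

The total running time is polynomial in $s_j$. If $j=0$, it is polynomial in $\ell$. Otherwise, the minimality of $j$ gives $(b/\rho)^{j-1}<\kappa_0/\log s$. Put $\mu=\log b/\log(b/\rho)<1$. Then $b^{j-1}<(\kappa_0/\log s)^\mu$, and so
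\[
\log s_j=b^j\log s\le b\,\kappa_0^{\mu}(\log s)^{1-\mu}.
\]
As $s$ is polynomial in $\ell$, this is the stated bound. A $3$-CNF formula without repeated clauses has size $k^{O(1)}$, so $3$-$\pb{SAT}$ is decided in time $2^{O(k^\mu\log k)}=2^{o(k)}$. \qed

\section{Deriving separations from $\totP$}\label{sec:deriving}

To apply Theorem~\ref{thm:main}, we show that the counting problems of interest are simplicial.

\subsection{Union closed formulas}

A union closed family can be replaced by a complex of exactly the same size. We name each member by the least set of elements whose removal leads to it. Choosing least generators is a familiar device in data mining \cite{Dong05}, and it is related to order shattering \cite{AnsteeRS02}. We include a proof because we need the complex to be recognizable in polynomial time.

\begin{lemma}\label{lem:union}
Let $F$ be a set system such that each $F(I)$ contains $\emptyset$ and is closed under unions. Suppose that the largest member $\inter(V)$ of $F(I)$ contained in a given set $V$ is computable in polynomial time. Then there is a $\Ptime$ complex $\Delta$, on the same ground sets, with $|\Delta(I)|=|F(I)|$ for all $I$.
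\end{lemma}

\begin{proof}
For $J\subseteq[m]$ put $X_J=\inter([m]\setminus J)$ and $\omega(J)=\sum_{i\in J}2^i$. Let $\Delta(I)$ consist of the sets $J$ that minimize $\omega$ among all $J'$ with $X_{J'}=X_J$. Every $X\in F(I)$ equals $X_{[m]\setminus X}$, and $\omega$ is injective. So $J\mapsto X_J$ is a bijection from $\Delta(I)$ onto $F(I)$. Clearly $\emptyset\in\Delta(I)$.

A member of $F(I)$ avoids $K\cup L$ if and only if it is contained in $X_K$ and avoids $L$. Hence $X_{K\cup L}=\inter(X_K\setminus L)$. Now let $K\subseteq J\in\Delta(I)$, and suppose that $K\notin\Delta(I)$. Take $K'$ with $X_{K'}=X_K$ and $\omega(K')<\omega(K)$. Then $J'=K'\cup(J\setminus K)$ satisfies $X_{J'}=X_J$ and $\omega(J')<\omega(J)$, a contradiction. So $\Delta(I)$ is closed under subsets.

For $X\in F(I)$, the sets $J$ with $X_J=X$ form an upward closed family of subsets of $[m]\setminus X$. Start from $[m]\setminus X$ and, for $i=m,\dots,1$, delete $i$ whenever the result stays in this family. Since $2^i$ exceeds the sum of all smaller powers of two, the procedure returns the member of least weight. A set $J$ is a face exactly when the procedure, run on $X_J$, returns $J$.
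\end{proof}

The hypothesis on $\inter$ holds for every extendable union closed system that contains $\emptyset$. Indeed, $\inter(V)$ consists of the $i\in V$ such that some member lies between $\{i\}$ and $V$.

Inclusion and dependence logic define incomparable classes of team properties. Their counting classes are nevertheless comparable.

\begin{corollary}\label{cor:incdep}
$\cTeam{\FO{\subseteq}}\subseteq\cTeam{\FO{\dep(\cdot,\cdot)}}$.
\end{corollary}

\begin{proof}
Let $\varphi(\tu x)\in\FO{\subseteq}$. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:union}, there is a downward closed polynomial time property of relations that has $|\Team_\varphi(\mA)|$ members on each ordered structure $\mA$. By Fagin's theorem it is defined by an existential second-order sentence $\psi(R)$. It is then also defined by $\exists R'(R\subseteq R'\wedge\psi(R'))$, in which $R$ occurs only negatively. Every such sentence is equivalent, on nonempty teams, to a formula of dependence logic \cite{KontinenV09}. Both families contain $\emptyset$, so they have equally many nonempty members.
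\end{proof}

\subsection{Tractable fragments of \pb{SAT}}

Call a propositional formula \emph{Schaefer} if it is Horn, dual-Horn, $2$-CNF, or a system of linear equations over the two-element field.

\begin{proposition}\label{prop:sat}
The following function is simplicial: given $\Psi=\bigvee_{j=1}^r\exists\tu p\,\Psi_j(\tu p,\tu q)$ with every $\Psi_j$ Schaefer, return the number of assignments to $\tu q$ that satisfy $\Psi$.
\end{proposition}

\begin{proof}
The number of models of $\Psi$ lies between the maximum and the sum of the numbers for its disjuncts. By Lemma~\ref{lem:closure} it suffices to treat one disjunct.

Suppose that $\Psi_j$ is dual-Horn, and identify an assignment with its set of true variables. The models of $\Psi_j$ are closed under unions, and so are their projections to $\tu q$. Add $\emptyset$ to the projections. To compute $\inter(V)$, set the variables of $\tu q$ outside $V$ to false and project the greatest model of the resulting formula. If there is no model, return $\emptyset$. So Lemma~\ref{lem:union} applies.

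A Horn formula becomes dual-Horn when all variables are complemented. If a $2$-CNF formula is satisfiable, find a model and complement the variables that are false in it. Every clause then has a positive literal, so the formula is dual-Horn. These changes preserve the count. For unsatisfiable $2$-CNF formulas and for linear systems, the count is computable in polynomial time.
\end{proof}

We recall three subclasses of $\totP$ from descriptive complexity. The class $\Sigma\mathrm{QSO}(\Sigma_2\text{-}\pb{Horn})$ reduces parsimoniously to $\#\pb{DisjHornSAT}$, which counts the models of a disjunction of Horn formulas \cite{ArenasMR20}. The class $\Sigma\mathrm{QSO}(\Sigma_2\text{-}\pb{2SAT})$ reduces parsimoniously to the analogous problem $\#\pb{Disj2SAT}$. The class $\#\Pi_2\text{-}\pb{1VAR}$ reduces by product reductions to $\#\pb{MonotoneSAT}$, which counts the models of a CNF formula without negation. The last two results are from \cite{BakaliCP20}.

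\begin{corollary}\label{cor:sat}
Assume rETH.
\begin{enumerate}
\item None of $\#\pb{DisjHornSAT}$, $\#\pb{Disj2SAT}$ and $\#\pb{MonotoneSAT}$ is $\totP$-hard under parsimonious or product reductions. The three classes above are proper subclasses of $\totP$.
\item There is no finite set $\Lambda$ of Boolean relations for which $\#\pb{SAT}(\Lambda)$ is $\totP$-complete under these reductions.
\end{enumerate}
\end{corollary}

\begin{proof}
Monotone CNF formulas are dual-Horn, so 1 follows from Proposition~\ref{prop:sat} and Theorem~\ref{thm:main}. The same results give 2 if the relations of $\Lambda$ are all Horn, all dual-Horn, all $2$-CNF or all affine. For every other $\Lambda$, it is $\np$-complete to decide whether an instance has a nonconstant model \cite{CreignouH97}. This asks whether the count exceeds the number of constant models, which is at most two and easy to compute. So $\#\pb{SAT}(\Lambda)\in\totP$ would give $\Ptime=\np$.
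\end{proof}

\subsection{Inclusion logic and other tractable fragments}

\begin{theorem}\label{thm:teams}
The function $\#\varphi$ is simplicial in each of the following cases:
\begin{enumerate}
\item $\varphi$ is union closed and belongs to a tractable logic;
\item $\varphi$ is downward closed and has polynomial time model checking;
\item $\varphi\in\FO{\subseteq,\Upsilon,\const}$;
\item $\varphi=\varphi_1(\tu x)\vee\dots\vee\varphi_q(\tu x)$, where each $\varphi_j$ is as in 1, 2 or 3 and has the empty team property.
\end{enumerate}
If rETH holds, none of these functions is $\totP$-hard under parsimonious or product reductions. In that case $\cTeam{\FO{\subseteq}}$ and $\cTeam{\FO{\subseteq,\Upsilon,\const}}$ are proper subclasses of $\totP$, even after closure under parsimonious reductions.
\end{theorem}

\begin{proof}
In case 1, apply Proposition~\ref{prop:upper} and Lemma~\ref{lem:union} to $\Team_\varphi(\mA)\cup\{\emptyset\}$. In case 2, this family is itself a $\Ptime$ complex.

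In case 3, the translation of \cite{DKV22} computes from $\mA$ a disjunction of existentially quantified dual-Horn formulas. Its free variables correspond to the assignments, and its models correspond to the satisfying teams. There is one disjunct for each choice of values for the constancy atoms. Proposition~\ref{prop:sat} now applies.

In case 4, the empty team property gives $\Team_{\varphi_j}(\mA)\subseteq\Team_\varphi(\mA)$. Every team that satisfies $\varphi$ is a union of one team for each $\varphi_j$. Hence
\[
\max_j\#\varphi_j(\mA)\le\#\varphi(\mA)\le\prod_j\bigl(\#\varphi_j(\mA)+1\bigr),
\]
and Lemma~\ref{lem:closure} applies. The remaining claims follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.
\end{proof}

Case 2 covers the fragment $\calL_{w,2}$ of \cite{DKV22}. Case 4 covers its disjunctions with formulas of $\FO{\subseteq,\Upsilon,\const}$.

\begin{remark}
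We have left out the block disjunction $\vee^b_x$, which \cite{DKV22} includes in the dual-Horn translation. It splits a team into two parts, each of which is a union of classes of assignments with the same value of $x$. Thus $P(y)\vee^b_x\neg P(y)$ says that $x$ determines the truth value of $P(y)$, which is not a union closed property. Let $K$ be the set of clauses of a CNF formula, let $P=\{\mathsf{true}\}$, and let $O(c,x,y)$ say that giving the variable $x$ the value $y$ satisfies the clause $c$. Then
\[
\forall c\,\Bigl(\neg K(c)\vee\exists x\exists y\,\bigl(O(c,x,y)\wedge(P(y)\vee^b_x\neg P(y))\bigr)\Bigr)
\]
expresses satisfiability. So the tractability claim of \cite{DKV22} cannot hold for this connective unless $\Ptime=\np$. We use only the part of the translation that does not involve it.
\end{remark}

\subsection{The case of independence logic}

A single formula can satisfy all three upper bounds and still resist compilation.

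\begin{proposition}\label{prop:indep}
There is a formula $\theta(x)\in\FO{\bot_{\mathrm c}}$ with polynomial time model checking, with $\#\theta\in\totP$, and whose satisfying teams can be enumerated with polynomial delay and space, such that the following holds. Under rETH, no polynomial time algorithm maps each $\mA$ to a disjunction of existentially quantified Schaefer formulas with exactly $|\Team_\theta(\mA)|$ models.
\end{proposition}

\begin{proof}
Represent a circuit tree $C$ by the word structure of its encoding, with universe $[\,|C|\,]$. Represent $w\in T(C)$ by the nonempty set $\{i:w_i=1\}\cup\{|w|+1\}$. One can decide in polynomial time whether a structure and a set represent a circuit tree and one of its nodes. By Fagin's theorem this property is existential second-order. Every such property of nonempty teams is definable in independence logic \cite{Galliani12}, and we let $\theta$ define it.

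The three upper bounds are those of $\Tree$. A translation as in the statement would make $\cTree$ simplicial, by Proposition~\ref{prop:sat} and Lemma~\ref{lem:closure}. By Theorem~\ref{thm:main}, this contradicts rETH.
\end{proof}

\section{Enumeration with arbitrary atoms}\label{sec:enum}

For enumeration we can dispense with all closure properties. The only fact used about the target problem is that it is extendable.

\begin{theorem}\label{thm:enum}
If the enumeration problem $\Tree$ reduces to an extendable set system, then $\conp\subseteq\np/\poly$. In particular, this conclusion holds if $\Tree$ reduces to $\Team_\varphi$ for a formula $\varphi$ of any tractable logic.
\end{theorem}

Say that a logic \emph{captures polynomial delay} if all its problems $\Team_\varphi$ have polynomial delay, and every problem with polynomial delay reduces parsimoniously to one of them.

\begin{corollary}\label{cor:nologic}
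Unless $\conp\subseteq\np/\poly$, there is no set $\calS$ of generalized atoms for which $\FO{\calS}$ captures polynomial delay. The same holds for polynomial delay with polynomial space.
\end{corollary}

\begin{proof}
Such a logic would be tractable by part 2 of Proposition~\ref{prop:upper}. The problem $\Tree$ has polynomial delay and space, so Theorem~\ref{thm:enum} would apply.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:enum}}

Fix a reduction $(h,d)$ from $\Tree$ to an extendable set system $F$. We first show that a tree with few nodes has a full word with a short description, provided that it has a full word at all.

\begin{lemma}\label{lem:short}
There is a polynomial time algorithm $D$ with the following property. If a circuit tree $C$ has a full word, then $D(C,u)$ is a full word of $T(C)$ for some string $u$ of length
\[
O\bigl((\log|T(C)|+\log|C|)\cdot\log|C|\bigr).
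\]
\end{lemma}

\begin{proof}
Let $n$ be the height of $C$, and let $s=\max(|C|,s_*)$ for a large constant $s_*$. Put $E=F(h(C^{[s]}))$, with ground set $[m]$. Choose a constant $a$ such that $m+1\le s^a$ and each word has at most $s^a$ preimages in $E$ under $d(C^{[s]},\cdot)$. This map is onto $T(C^{[s]})$, so $|E|\ge2^{s^4}$.

Call $X\in E$ \emph{shallow} if $d(C^{[s]},X)\in T(C)$. There are at most $s^a|T(C)|$ shallow members. Put
\[
r=\lfloor\log(s^a|T(C)|)\rfloor+1\le s+a\log s+1 .
\]
For large $s_*$ we have $(m+1)^r<2^{s^4}\le|E|$. The Sauer--Shelah lemma \cite{Sauer72,Shelah72} states that a family of more than $\sum_{i<r}\binom mi$ subsets of $[m]$ shatters some set of size $r$. So there is $Q\subseteq[m]$ of size $r$ such that every subset of $Q$ equals $X\cap Q$ for some $X\in E$. Since $2^r$ exceeds the number of shallow members, some $U\subseteq Q$ is not of this form for any shallow $X$.

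Let $u$ encode $(Q,U)$, which takes $O(r\log s)$ bits. The algorithm $D$ uses extendability to construct some $X\in E$ with $X\cap Q=U$, fixing the other elements one at a time. It outputs the first $n$ bits of $d(C^{[s]},X)$. As $X$ is not shallow, the word $d(C^{[s]},X)$ lies in $T(C^{[s]})\setminus T(C)$, and so it extends a full word of $T(C)$. On inputs where any step fails, $D$ outputs $0^n$.
\end{proof}

We apply the lemma to trees that solve many small instances of satisfiability, one after another. Encode circuits by strings that can be padded to any greater length. A \emph{solution} of a circuit of length $k$ is a satisfying assignment, padded with zeros to $k$ bits. Let $Y_k$ be the set of circuits of length $k$ with exactly one solution, and let $N_k$ be the set of those with none. Let $k$ be sufficiently large and put $t=k^2$.

\medskip\noindent\textbf{A tree with a long full word.}
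Let $\tu G=(G_i^0,G_i^1)_{i\in[t]}$ be a list of pairs of circuits of length $k$. Define a circuit tree $C_{\tu G}$ of height $t(k+1)$ as follows. Cut a word into blocks of $k+1$ bits, followed by a remainder of at most $k$ bits. Write the $i$th block as $z_ia_i$, where $z_i$ is a single bit. The word belongs to the tree if $a_i$ is a solution of $G_i^{z_i}$ for each of its blocks. This circuit tree can be built in time polynomial in $k$.

For $z\in\{0,1\}^t$, let $\mathsf{Test}(\tu G,z)$ say that, for some $u$ of length at most $t-2$, the first bits of the blocks of $D(C_{\tu G},u)$ spell $z$. This is an $\np$ predicate. It has two properties.
\begin{enumerate}
\item[(T1)] If $G_i^{z_i}\in Y_k$ and $G_i^{1-z_i}\in N_k$ for all $i$, then $\mathsf{Test}(\tu G,z)$ holds.
\item[(T2)] For every $\tu G$, $\mathsf{Test}(\tu G,z)$ holds for at most half of all $z\in\{0,1\}^t$.
\end{enumerate}
Property (T2) holds because there are fewer than $2^{t-1}$ strings $u$. Under the hypothesis of (T1), each block has exactly one admissible value. So there is a unique full word, the first bits of its blocks spell $z$, and the tree has at most $(t+1)2^{k+1}$ nodes. Lemma~\ref{lem:short} gives a description $u$ of this word of length $O(k\log k)$, which is at most $t-2$ for large $k$.

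\medskip\noindent\textbf{Separating $N_k$ from $Y_k$ on average.}
A \emph{probe} $\sigma$ consists of an index $j\in[t]$, a string $z\in\{0,1\}^t$, and all circuits of a list $\tu G$ except $G_j^{1-z_j}$. For a circuit $G$ of length $k$, let $\sigma(G)\in\{0,1\}$ be the truth value of $\mathsf{Test}(\tu G,z)$ when $G$ fills the missing place. We claim that for all distributions $\pi$ on $Y_k$ and $\nu$ on $N_k$, some probe $\sigma$ satisfies
\begin{equation}\label{eq:probe}
\mathbb E_{G\sim\nu}\,\sigma(G)-\mathbb E_{G\sim\pi}\,\sigma(G)\ge\frac1{2t}.
\end{equation}

For $0\le j\le t$, consider the following experiment. Choose $z$ uniformly. Then draw the circuits independently: $G_i^{z_i}$ from $\pi$ for all $i$, and $G_i^{1-z_i}$ from $\pi$ for $i\le j$ and from $\nu$ for $i>j$. Let $p_j$ be the probability that $\mathsf{Test}(\tu G,z)$ holds.

By (T1), $p_0=1$. For $j=t$, all circuits are drawn from $\pi$, so $\tu G$ is independent of $z$. By (T2), $p_t\le1/2$. Hence $p_{j-1}-p_j\ge1/(2t)$ for some $j$. These two experiments differ only in the distribution of $G_j^{1-z_j}$. By averaging, we can fix $z$ and the other circuits without decreasing the difference. This proves \eqref{eq:probe}.

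\medskip\noindent\textbf{Separating them in the worst case.}
Consider the finite zero-sum game in which one player chooses a probe $\sigma$, the other chooses $(G,G')\in N_k\times Y_k$, and the first player receives $\sigma(G)-\sigma(G')$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. By \eqref{eq:probe} and the minimax theorem, there is a distribution on probes with
\[
\mathbb E_\sigma\,\sigma(G)-\mathbb E_\sigma\,\sigma(G')\ge\frac1{2t}
\qquad\text{for all }G\in N_k,\ G'\in Y_k .
\]
Draw $32t^2(k+1)$ probes independently from this distribution. For a fixed $G$, Hoeffding's inequality shows that the average of their values differs from $\mathbb E_\sigma\,\sigma(G)$ by more than $1/(8t)$ with probability at most $2e^{-(k+1)}<2^{-k}$. So one list of probes is accurate to within $1/(8t)$ for all circuits of length $k$.

Every $G\in N_k$ passes more probes of this list than every $G'\in Y_k$. Let $q$ be the least number passed by a member of $N_k$. With the list and $q$ as advice, a nondeterministic polynomial time algorithm $M$ guesses $q$ positions in the list and a string $u$ for each, and checks that its input passes those probes. Then $M$ accepts every member of $N_k$ and no member of $Y_k$.

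\medskip\noindent\textbf{Removing the promise.}
We use the theorem of Valiant and Vazirani \cite{ValiantV86}. It gives a randomized polynomial time map that sends every unsatisfiable circuit to an unsatisfiable one. It sends a satisfiable circuit of length $\ell$ to one with exactly one solution with probability $\Omega(1/\ell)$.

After $O(\ell^2)$ independent repetitions, the probability that a given satisfiable circuit yields no uniquely satisfiable output is below $2^{-\ell}$. So one choice of the random bits works for all circuits of length $\ell$, and we add it to the advice. Pad the outputs to a common length $k$, polynomial in $\ell$. If the input is unsatisfiable, all outputs lie in $N_k$. Otherwise one of them lies in $Y_k$. Thus the input is unsatisfiable if and only if $M$ accepts all outputs, and $\conp\subseteq\np/\poly$.

The second assertion of the theorem follows from Proposition~\ref{prop:upper}. \qed

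\medskip

The decoding map enters only in Lemma~\ref{lem:short}, where it turns a team into a word of the tree. A reduction that merely preserves the number of solutions provides no such map. We leave open whether the conclusion of Theorem~\ref{thm:teams} under rETH extends to every formula of every tractable logic.

\begin{thebibliography}{99}

\bibitem{AnsteeRS02}
R.~P. Anstee, L.~R\'onyai, and A.~Sali.
Shattering news.
\emph{Graphs and Combinatorics}, 18, 2002.

\bibitem{Antonopoulos22}
A.~Antonopoulos, E.~Bakali, A.~Chalki, A.~Pagourtzis, P.~Pantavos, and S.~Zachos.
Completeness, approximability and exponential time results for counting problems with easy decision version.
\emph{Theoretical Computer Science}, 915, 2022.

\bibitem{ArenasMR20}
M.~Arenas, M.~Mu\~noz, and C.~Riveros.
Descriptive complexity for counting complexity classes.
\emph{Logical Methods in Computer Science}, 16(1), 2020. arXiv:1805.02724.

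\bibitem{BakaliCP20}
E.~Bakali, A.~Chalki, and A.~Pagourtzis.
Characterizations and approximability of hard counting classes below \#P.
In \emph{TAMC}, 2020. arXiv:2003.02524.

\bibitem{CreignouH97}
N.~Creignou and J.-J. H\'ebrard.
On generating all solutions of generalized satisfiability problems.
\emph{RAIRO Theoretical Informatics and Applications}, 31(6), 1997.

\bibitem{Dong05}
G.~Dong, C.~Jiang, J.~Pei, J.~Li, and L.~Wong.
Mining succinct systems of minimal generators of formal concepts.
In \emph{DASFAA}, 2005.

\bibitem{Drucker13}
A.~Drucker.
Nondeterministic direct product reductions and the success probability of SAT solvers.
In \emph{FOCS}, 2013.

\bibitem{DruckerNS16}
A.~Drucker, J.~Nederlof, and R.~Santhanam.
Exponential time paradigms through the polynomial time lens.
In \emph{ESA}, 2016.

\bibitem{DKV22}
A.~Durand, J.~Kontinen, and J.~V\"a\"an\"anen.
Modular SAT-based techniques for reasoning tasks in team semantics.
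arXiv preprint, April 2022.

\bibitem{Galliani12}
P.~Galliani.
Inclusion and exclusion dependencies in team semantics: on some logics of imperfect information.
\emph{Annals of Pure and Applied Logic}, 163(1), 2012.

\bibitem{GallianiH13}
P.~Galliani and L.~Hella.
Inclusion logic and fixed point logic.
In \emph{CSL}, 2013. arXiv:1304.4267.

\bibitem{GradelV13}
E.~Gr\"adel and J.~V\"a\"an\"anen.
Dependence and independence.
\emph{Studia Logica}, 101(2), 2013.

\bibitem{Haak19}
A.~Haak, J.~Kontinen, F.~M\"uller, H.~Vollmer, and F.~Yang.
Counting of teams in first-order team logics.
In \emph{MFCS}, 2019. Full version: arXiv:1902.00246.

\bibitem{ImpagliazzoP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem{KontinenV09}
J.~Kontinen and J.~V\"a\"an\"anen.
On definability in dependence logic.
\emph{Journal of Logic, Language and Information}, 18(3), 2009.

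\bibitem{PagourtzisZ06}
A.~Pagourtzis and S.~Zachos.
The complexity of counting functions with easy decision version.
In \emph{MFCS}, 2006.

\bibitem{PaturiP10}
R.~Paturi and P.~Pudl\'ak.
On the complexity of circuit satisfiability.
In \emph{STOC}, 2010.

\bibitem{Sauer72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem{Shelah72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages.
\emph{Pacific Journal of Mathematics}, 41(1), 1972.

\bibitem{Vaananen07}
J.~V\"a\"an\"anen.
\emph{Dependence Logic}.
Cambridge University Press, 2007.

\bibitem{ValiantV86}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47, 1986.

\bibitem{Yap83}
C.-K. Yap.
Some consequences of non-uniform conditions on uniform classes.
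\emph{Theoretical Computer Science}, 26, 1983.

\end{thebibliography}

\end{document}
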